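# Learning Counting Concepts in Higher-order Logic with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies functions on structured individuals that are built by multiplying tests and summing over objects. These are the linear combinations of homomorphism counts from unknown patterns. We show that, over any fixed relational vocabulary, a combination with positive integer coefficients can be identified exactly from its values on structures chosen by the learner. The algorithm is deterministic and runs in time polynomial in the length of the combination. No bound is placed on the number of variables, the degree or the treewidth of the patterns. In particular, a graph can be reconstructed in polynomial time from the numbers of its homomorphisms into adaptively chosen graphs. Rational coefficients of either sign can be learned in randomized polynomial time if the facts in a query may have multiplicities. It follows that the associated threshold concepts on bags of individuals are PAC learnable in polynomial time with membership queries, under every distribution that gives ties probability zero.

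## 1 Introduction

Positive learnability results for logical languages usually restrict the syntax of the target; see [9] for a survey. Ng [16] showed that results from attribute-value learning transfer easily to the higher-order setting of Lloyd [13]. The transfer treats every available predicate as an attribute, so its cost is polynomial in the size of the predicate space. That size is typically exponential in the length of one predicate. Ng also points to folds as a source of expressive power in the higher-order language. It is natural to ask whether concepts built from folds can be learned in time polynomial in their own length. We answer this question for the additive fold, in the setting where the learner may ask queries.

Nested sums of products count the matches of a pattern in an individual. If one only asks whether a match exists, one obtains conjunctive queries, whose learnability is well understood. They are learnable with membership and equivalence queries, and PAC learnable with membership queries [3, 4]. Membership queries alone suffice only under an acyclicity condition [3].

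Much less is known about counting. The counts of a pattern determine it up to isomorphism [5, 15], but the standard proofs give exponential procedures. Chen et al. [7] study what can be decided from boundedly many counts. Van Bergerem and Schweikardt [2] learn aggregate terms of bounded size, enumerating the candidate terms. Labai and Makowsky [12] solve an opposite problem, in which the input is mapped into an unknown rigid weighted graph. Products of structures are used in [6, 10] to separate the summands of a linear combination whose patterns are already known. To our knowledge, no polynomial-time algorithm was known for recovering even one unrestricted pattern from its counts.

Our main result, Theorem 4, gives such an algorithm for all positive integer combinations of patterns over a fixed vocabulary. Corollary 13 specializes it to graphs. Theorem 14 treats coefficients of either sign, using multiset individuals. Theorem 15 treats threshold concepts on bags, where only labels are observed.

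The difficulty is that matches need not be injective. Deleting facts from an example while its count stays positive leaves only a collapsed image of the pattern. For instance, every bipartite graph with an edge collapses to one edge. Sparse polynomial interpolation [1] does not apply directly either, since one pattern can give exponentially many monomials.

We first use cancellation to make the oracle count depth-first trees of the pattern. We then grow a dictionary of descriptions of subtrees, guided by a score that the oracle can maximize over all these trees at once. The score has polynomial range and can be increased whenever an optimal description is wrong. When no increase is possible, the dictionary describes the pattern.

§2 describes the language, §3 contains the results and their proofs, and §4 discusses their scope.

## 2 Counting in Higher-order Logic

### 2.1 Representation of Individuals

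Throughout, we fix a finite vocabulary of relation symbols, each of arity at least one. Polynomial bounds may depend on this vocabulary. We write $[n]=\{1,\ldots,n\}$.

A *structure* consists of a finite set of objects and a set of *facts* $R(o_1,\ldots,o_k)$ about them. In the terminology of [13], it is a basic term, namely a tuple of sets. Graphs, molecules and relational databases are examples. In a *multiset structure* $X$, each possible fact $A$ has a multiplicity $X(A)\in\mathbb N$. A structure is the special case in which all multiplicities are 0 or 1. The unqualified word always refers to this case.

We need three constructions.

1. The *unit* $\mathbf 1$ has one object and contains every possible fact.
2. The objects of the *product* $X\times Y$ are pairs of objects. The multiplicity of a fact is the product of the multiplicities of its two projections.
3. Given natural numbers $\alpha(o)$, the *blow-up* $X[\alpha]$ has $\alpha(o)$ copies of each object $o$. A fact about copies has the multiplicity of the corresponding original fact. We write $X[t]$ when $\alpha$ is constantly $t$.

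### 2.2 Construction of Counting Terms

The transformation $setExists_1$ of [16] folds disjunction over a set. Its additive counterpart is

$$sum:(a\to\mathbb Q)\to\{a\}\to\mathbb Q,\qquad (sum\ p\ s)=\sum_{x\in s}(p\ x).$$

We apply it to products of the values $X(A)$.

**Definition 1.** *A* pattern *is a structure $q$. Its objects are called* variables *and form the set $V(q)$. Its* count *on $X$ is*

$$\#q(X)=\sum_{\varphi}\ \prod_{A\text{ a fact of }q}X(\varphi(A)),$$

*where $\varphi$ ranges over all maps from $V(q)$ to the objects of $X$.*

When $X$ is a structure, $\#q(X)$ is the number of *homomorphisms* from $q$ to $X$, that is, of maps that send facts to facts. The empty pattern has count 1. Directly from the definition,

$$\#q(\mathbf 1)=1,\qquad \#q(X\times Y)=\#q(X)\,\#q(Y),\qquad \#q(X[t])=t^{|V(q)|}\,\#q(X).\tag{1}$$

**Example 2.** Let $X$ describe a molecule with set of atoms $s$. The term

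$$sum\ (\lambda x.\,X(Carbon(x))\cdot(sum\ (\lambda y.\,X(Bond(x,y))\cdot X(Oxygen(y)))\ s))\ s$$

counts carbon–oxygen bonds. It is the count of a pattern with two variables and three facts. An inner sum may mention any of the enclosing variables, so patterns with arbitrary cycles can be written in the same way.

**Definition 3.** *A* counting term *is an expression $f=\sum_{i}\gamma_i\,\#q_i$, with nonzero rational coefficients and pairwise non-isomorphic patterns. It is* positive *if all $\gamma_i$ are positive integers. It is* homogeneous of degree $n$ *if every $q_i$ has $n$ variables. Its* size *is the length of an encoding that lists all variables and facts and gives the coefficients in binary.*

Positive counting terms count the rows returned by unions of join queries when duplicates are kept [5]. On graphs, general counting terms are the motif parameters of [10].

## 3 Learnability of Counting Concepts

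We state the main theorem in §3.1 and prove it in §3.2–§3.5. Signed terms and PAC learning are treated in §3.6, and some limitations in §3.7.

### 3.1 Learning with Value Queries

A *value query* presents an individual $X$ and receives $f(X)$. The learner pays for writing the query and reading the answer. It has no other oracle. In particular, it cannot in general evaluate the count of a pattern it already knows, since that problem is #P-hard.

**Theorem 4.** *There is a deterministic algorithm that, given value queries on structures to a positive counting term $f$, outputs the patterns of $f$ up to isomorphism, together with their coefficients. It runs in time polynomial in the size of $f$.*

We begin with two simplifications. Suppose $f\neq0$. By (1), the number $\log_2 f(\mathbf 1[2])$ bounds the number of variables in every pattern, and it is polynomial in the size of $f$. Moreover, $f(X[t])=\sum_n t^nf_n(X)$, where $f_n$ is the homogeneous part of degree $n$. Interpolation in $t$ therefore simulates queries to each $f_n$. As $f_0$ is a constant, *we assume until the end of the proof that $f$ is nonzero and homogeneous of known degree $n\geq1$.*

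Next, we allow weights on objects. For a structure $Y$ and a rational-valued function $\alpha$ on its objects, put

$$\#q(Y,\alpha)=\sum_{\varphi:q\to Y}\ \prod_{v\in V(q)}\alpha(\varphi(v)),$$

where the sum is over homomorphisms. Extend this notation linearly to counting terms.

**Proposition 5.** *Let $g$ be zero or a positive counting term, homogeneous of degree $n$. Using value queries to $g$ on structures, one can compute $g(Y,\alpha)$ in time polynomial in $n$, the encoding length of $(Y,\alpha)$ and $\log(2+g(\mathbf 1))$.*

*Proof.* By homogeneity, we can clear denominators and assume that $\alpha$ is integral. The value $g(Y,\alpha)$ is a polynomial in $\alpha$ with integer coefficients. It equals $g(Y[\alpha])$ when $\alpha\geq0$. Hence, for each prime $p$,

$$g(Y,\alpha)\equiv g(Y[\alpha\bmod p])\pmod p.$$

Also, $|g(Y,\alpha)|\leq g(\mathbf 1)(\sum_o|\alpha(o)|)^n$. The first $k$ primes have product at least $2^k$, and each has magnitude polynomial in $k$. Thus polynomially many queries of polynomial size determine the value by Chinese remaindering. □

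### 3.2 Patterns as Trees

Two distinct variables are *adjacent* if they occur together in a fact. A *tree on $q$* is a rooted tree $F$ on $V(q)\cup\{0\}$, with a new root $0$, in which the parent of each variable is either $0$ or an adjacent variable. The root has depth 0. Every tree on a pattern of $f$ has $N=n+1$ nodes.

Let $D^*$ be the largest sum of depths in any tree on any pattern of $f$. A pair $(q_i,F)$ attaining $D^*$ is called *deepest*. Deepest trees have the familiar property of depth-first search trees [19].

**Proposition 6.** *If $(q_i,F)$ is deepest, then of any two adjacent variables one is an ancestor of the other.*

*Proof.* Suppose $u$ and $v$ are adjacent, neither is an ancestor of the other, and $u$ is at least as deep as $v$. Making $u$ the parent of $v$ gives another tree on $q_i$. Every depth in the subtree of $v$ increases and no other depth changes. This contradicts maximality. □

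The variables of a fact therefore lie on one path from the root. Once the deepest of them is known, the others are specified by their depths.

A *descriptor* is an expression $R(d_1,\ldots,d_k)$ with all $d_j\in[n]$. Let $\Delta$ be the set of descriptors; its size is polynomial in $n$. The descriptor of a fact is obtained by replacing each variable by its depth. For a deepest pair, let $B_F(v)$ be the set of descriptors of those facts whose deepest variable is $v$, and put $B_F(0)=\emptyset$. The tree $F$ and the sets $B_F(v)$ together determine the pattern.

The *size* of a node is the number of nodes in its subtree. As in [18], a child is *heavy* if its size is more than half that of its parent, and *light* otherwise. A node has at most one heavy child.

### 3.3 Dictionaries and Scores

A label is a guess at the description of a subtree. It describes the children of the subtree's root by referring to other labels.

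**Definition 7.** *A* dictionary *is a finite list $\mathcal D$ of* labels, *identified by their positions. Each label $\ell$ has*

1. *a depth $d_\ell\in\{0,\ldots,n\}$ and a size $m_\ell\in[N]$;*
2. *a set of descriptors $B_\ell\subseteq\Delta$;*
3. *a proposed heavy child $h_\ell\in\mathcal D\cup\{nil\}$;*
4. *proposed numbers of light children $c_\ell:\mathcal D\to\mathbb N$, subject to $c_\ell(j)\,m_j\leq m_\ell$ for every $j$.*

The *initial dictionary* has one label for each pair $(d,m)$, with $B=\Delta$, $h=nil$ and $c=0$. Every dictionary below is obtained from it by appending labels. When a label is appended, all the functions $c_\ell$, including its own, take the value 0 on it.

A *variant* of $\ell$ is a new label obtained by one of three changes: deleting one descriptor from $B_\ell$, replacing $h_\ell$ by a member of $\mathcal D$, or replacing one number $c_\ell(j)$ by another permitted value. The number of variants is polynomial in $n$ and $|\mathcal D|$.

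**Definition 8.** *A* labelling *consists of a deepest pair $(q_i,F)$ and a map $\lambda$ from the nodes of $F$ to $\mathcal D$. For each node $v$, the label $\lambda(v)$ must have the depth and the size of $v$, and must satisfy $B_{\lambda(v)}\supseteq B_F(v)$.*

*Let $t_v(j)$ be the number of light children of $v$ that have label $j$. A node $v$ with label $\ell$ is* exact *if $B_\ell=B_F(v)$, $c_\ell=t_v$, and the heavy child of $v$, if there is one, has label $h_\ell$. A labelling is* exact *if all its nodes are.*

**Proposition 9.** *From $\mathcal D$ and the root label of an exact labelling, one can construct its pattern up to isomorphism in polynomial time.*

*Proof.* An exact node with label $\ell$ has $c_\ell(j)$ light children with label $j$. It has a heavy child precisely when $\sum_jc_\ell(j)m_j<m_\ell-1$, and that child has label $h_\ell$. We can thus unfold the $N$ nodes of the labelled tree from its root. The labels then give the sets $B_F(v)$. □

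We now define a score whose local maxima are exact. Correcting the label of a node may spoil the description at its parent, so small subtrees must receive greater weight. Put

$$\beta(m)=\lfloor N^4/m^3\rfloor\geq1\qquad(m\in[N]).$$

These weights satisfy

$$\beta(m')>\beta(m)\quad\text{if }m'<m,\tag{2}$$

$$\beta(m')>2\beta(m)\,m/m'\quad\text{if }m'\leq m/2.\tag{3}$$

For (2), note that $N^4/(m-1)^3-N^4/m^3\geq3N^4/m^4\geq3$. For (3), the right side is at most $2N^4/(m^2m')\leq N^4/(2m'^3)$, and $\lfloor z\rfloor>z/2$ for all $z\geq1$.

For labels $\ell$ and $j$, define

$$a(\ell)=-\beta(m_\ell)\big(|B_\ell|+\|c_\ell\|^2\big),$$

$$b(\ell,j)=\begin{cases}2\beta(m_\ell)\,c_\ell(j)&\text{if }m_j\leq m_\ell/2,\\-\beta(m_\ell)&\text{if }m_j>m_\ell/2\text{ and }j\neq h_\ell,\\0&\text{otherwise,}\end{cases}$$

where $\|\cdot\|$ is the Euclidean norm. The *score* of a labelling is the integer

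$$\sum_v\Big(a(\lambda(v))+\sum_{u\text{ a child of }v}b(\lambda(v),\lambda(u))\Big).$$

We call the summand for $v$ its *share*. If $\lambda(v)=\ell$, this share equals

$$\beta(m_\ell)\big(\|t_v\|^2-\|t_v-c_\ell\|^2-|B_\ell|-\eta_v\big),\tag{4}$$

where $\eta_v=1$ if $v$ has a heavy child whose label is not $h_\ell$, and $\eta_v=0$ otherwise. The first two terms express the nearest-centre rule of least-squares clustering [14] as an affine function of $t_v$.

Let $opt(\mathcal D)$ be the greatest score of any labelling. Every deepest pair can be labelled from the initial dictionary, with each share at least $-N^4(|\Delta|+1)$. By (4), no share exceeds $\beta(m)m^2\leq N^4$. Hence every dictionary satisfies

$$-N^5(|\Delta|+1)\leq opt(\mathcal D)\leq N^5.\tag{5}$$

**Proposition 10.** *If some labelling of score $opt(\mathcal D)$ is not exact, then appending a suitable variant to $\mathcal D$ increases $opt(\mathcal D)$.*

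*Proof.* Let $v$ be an inexact node, with label $\ell$ and size $m'$. At least one of the following corrections applies:

1. delete a descriptor in $B_\ell\setminus B_F(v)$;
2. replace an incorrect $h_\ell$ by the label of the heavy child of $v$;
3. replace some $c_\ell(j)\neq t_v(j)$ by $t_v(j)$.

The last is permitted because $t_v(j)m_j\leq m'$. Append the resulting variant, and use it at $v$ alone. The result is again a labelling. By (4), the share of $v$ increases by at least $\beta(m')$.

The only other share that can change is that of the parent of $v$, if there is one. Let the parent have label $k$ and size $m$. If $v$ is heavy, the parent loses at most $\beta(m)$. If $v$ is light, it loses $2\beta(m)c_k(\ell)\leq2\beta(m)m/m'$. By (2) and (3), the loss is smaller than the gain in both cases. □

### 3.4 Computing the Best Score

The learner knows neither the patterns nor their trees. It can nevertheless compute the best score. A *root label* is a label $\rho$ of depth 0 and size $N$. Let $opt(\mathcal D,\rho)$ be the greatest score among labellings with $\lambda(0)=\rho$. Such labellings exist, because the other nodes can use initial labels.

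**Proposition 11.** *Given $\mathcal D$ and a root label $\rho$, one can compute $opt(\mathcal D,\rho)$ with value queries to $f$, in time polynomial in $n$, $|\mathcal D|$ and $\log(2+f(\mathbf 1))$.*

*Proof.* We build a weighted structure whose homomorphisms from $q_i$ encode labellings.

*A test for sizes.* Let $K=nN+1$. For each $m\in[N]$, solve a Vandermonde system to obtain rationals $\mu_m(1),\ldots,\mu_m(K)$, of polynomial length, such that for $0\leq k<K$,

$$\sum_{x=1}^K\mu_m(x)\,x^k=\begin{cases}1&\text{if }k=m-1,\\0&\text{otherwise.}\end{cases}\tag{6}$$

*The structure.* The objects of $Y$ are the tuples

$$\sigma=(\ell,x,\ell',x',e)\in\mathcal D\times[K]\times\mathcal D\times[K]\times\{0,1\}$$

with $d_\ell\geq1$, subject to $(\ell',x',e)=(\rho,1,0)$ when $d_\ell=1$. We call $\ell$ the label of $\sigma$, $d(\sigma)=d_\ell$ its depth, and $e$ its flag. The pair $(\ell',x')$ is meant to copy the first two entries of the parent.

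The fact $R(\sigma_1,\ldots,\sigma_k)$ belongs to $Y$ when both of the following hold.

- (i) Whenever $d(\sigma_r)=d(\sigma_s)+1$, the flag of $\sigma_r$ is 0, and the third and fourth entries of $\sigma_r$ equal the first and second entries of $\sigma_s$.
- (ii) The descriptor $R(d(\sigma_1),\ldots,d(\sigma_k))$ belongs to $B_\ell$ for the label $\ell$ of every $\sigma_r$ of greatest depth.

Let $A$ be the maximum of $|a(\ell)+b(\ell',\ell)|$ over all pairs of labels, and put $M=2nA+1$. Give $\sigma$ the weight

$$\alpha_y(\sigma)=(-1)^e\,\mu_{m_\ell}(x)\,(x')^{m_\ell}\,y^{Md_\ell+a(\ell)+b(\ell',\ell)}.$$

Then $P(y)=f(Y,\alpha_y)$ is a polynomial of degree at most $n(Mn+A)$. This bound and the size of $Y$ are polynomial in $n$ and $|\mathcal D|$. We compute $P$ by Proposition 5 and interpolation.

*The value of $P$.* Fix a pattern $q_i$. Group its homomorphisms $\varphi$ into $Y$ by the depth function $d(v)=d(\varphi(v))$. Call $d$ *supported* if every variable of depth at least 2 is adjacent to a variable whose depth is smaller by one.

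If $d$ is not supported, fix a variable $v$ that violates this condition. Neither (i) nor (ii) constrains the flag of $\varphi(v)$. Flipping that flag pairs off the homomorphisms in the group, and paired homomorphisms have opposite weights. The group contributes zero.

If $d$ is supported, give each variable of depth at least 2 an adjacent parent one level up, and attach the variables of depth 1 to 0. This is a tree $F$ on $q_i$ with depth function $d$. Hence $\sum_vd(v)\leq D^*$. If the inequality is strict, every exponent contributed by the group is at most

$$M(D^*-1)+nA<MD^*-nA.$$

Otherwise $(q_i,F)$ is deepest. By Proposition 6, adjacent variables whose depths differ by one are parent and child. In particular, $d$ determines $F$. Condition (i) now says exactly that every flag is 0 and that every variable of depth at least 2 copies its parent's first two entries. Condition (ii) says exactly that the label $\lambda(v)$ of $\varphi(v)$ satisfies $B_{\lambda(v)}\supseteq B_F(v)$.

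A homomorphism in this group is therefore a choice of such labels, of the prescribed depths, together with an arbitrary number $x(v)\in[K]$ for each variable. Put $\lambda(0)=\rho$. For fixed labels, summing over the numbers $x(v)$ gives the factor

$$\prod_{v\in V(q_i)}\ \sum_{x=1}^K\mu_{m_{\lambda(v)}}(x)\,x^{k_v},\qquad\text{where }k_v=\sum_{u\text{ a child of }v}m_{\lambda(u)}<K.$$

By (6), this factor is 1 if $m_{\lambda(v)}=1+k_v$ for every variable $v$, and 0 otherwise. By induction from the leaves, it is 1 precisely when all labels have the correct sizes.

Every deepest pair arises from exactly one group. We conclude that

$$\#q_i(Y,\alpha_y)=\sum_{(F,\lambda)}y^{MD^*+score(F,\lambda)-a(\rho)}+Q_i(y).\tag{7}$$

Here the sum is over the labellings on $q_i$ with root label $\rho$, and every exponent in $Q_i$ is below $MD^*-nA$. Each of these labellings satisfies $|score-a(\rho)|\leq nA$. Since the coefficients $\gamma_i$ are positive,

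$$\deg P=MD^*+opt(\mathcal D,\rho)-a(\rho).$$

Thus $opt(\mathcal D,\rho)-a(\rho)$ is the unique integer in $[-nA,nA]$ that is congruent to $\deg P$ modulo $M$. □

### 3.5 Efficient Learnability of Positive Counting Terms

We can now find one pattern. To find the others, we need to subtract its count without evaluating that count ourselves.

A *filter* is a triple $(Y,\alpha_y,k)$, where $Y$ is a structure, the weights $\alpha_y$ are rational multiples of powers of $y$, and $k\in\mathbb N$. Exponents are written in unary. A filter defines the linear functional

$$L(g)=\text{the coefficient of }y^k\text{ in }g(Y,\alpha_y).$$

For any $g$ as in Proposition 5, interpolation computes $L(g)$ in polynomial time from value queries to $g$.

**Proposition 12.** *In time polynomial in $n$ and $\log(2+f(\mathbf 1))$, one can find a pattern $q$ of $f$ and a filter $L$ such that $L(\#q)>0$ and $L(\#q')=0$ for every other pattern $q'$ of $f$. The length of the filter is bounded by a polynomial in $n$ alone.*

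*Proof.* Start with the initial dictionary. Proposition 11, applied to each root label, computes $opt(\mathcal D)$. Try every variant of every label, and append one that increases the optimum. Repeat until there is none. By (5), there are at most $N^5(|\Delta|+2)$ increases. Hence the dictionary stays of polynomial size and the search takes polynomial time.

At the end, choose $\rho$ with $opt(\mathcal D,\rho)=opt(\mathcal D)$. By Proposition 10, all optimal labellings are exact. By Proposition 9, those with root label $\rho$ all lie on the same pattern $q$, and we can construct it.

Take the filter $(Y,\alpha_y,\deg P)$ from the proof of Proposition 11. By (7), $L(\#q_i)$ is the number of optimal labellings on $q_i$ with root label $\rho$. This number is positive for $q$ and zero for the other patterns. □

*Proof of Theorem 4.* Number the patterns in the order in which they will be found. Before stage $k$ we know, for every $j<k$, the pattern $q_j$, its coefficient $\gamma_j$, a filter $L_j$, and the numbers

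$$\theta_{ji}=L_j(\#q_i)\qquad(i\leq j).$$

We maintain that $\theta_{jj}>0$ and that $L_j(\#q_i)=0$ for $i>j$.

For a structure $X$, define $f_X(Y)=f(Y\times X)$. By (1), $f_X=\sum_i\gamma_i\,\#q_i(X)\cdot\#q_i$, so Proposition 5 applies to $f_X$. We can therefore compute

$$L_j(f_X)=\sum_{i\leq j}\theta_{ji}\,\gamma_i\,\#q_i(X)\tag{8}$$

directly from queries to $f$. For $j<k$, these equations form a nonsingular triangular system, which gives $\#q_i(X)$ for all $i<k$. Hence we can answer value queries to the remainder

$$g=f-\sum_{i<k}\gamma_i\,\#q_i.$$

If $g(\mathbf 1)=0$, all patterns have been found. Otherwise, apply Proposition 12 to the positive term $g$ to obtain $q_k$ and $L_k$. Compute $\theta_{ki}$ for $i<k$ by applying $L_k$ to the simulated oracle for $\#q_i$.

Equation (8) also holds for $j=k$. It now yields $\theta_{kk}\gamma_k\,\#q_k(X)$ for any $X$. Taking $X=\mathbf 1$ gives $\theta_{kk}\gamma_k$, and division gives an oracle for $\#q_k$. Applying $L_k$ to this oracle gives $\theta_{kk}$, and hence $\gamma_k$. This completes the stage.

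All filters and all numbers $\theta_{ji}$ have length polynomial in $n$, independently of the stage. Each simulated value is obtained from (8) using the stored numbers and direct queries to $f$. The simulations are therefore not nested from one stage to the next, and the total time is polynomial. □

A special case is an efficient form of the theorem that a graph is determined by its homomorphism counts into other graphs [5, 15].

**Corollary 13.** *An unknown simple graph $G$ on $n$ vertices can be reconstructed up to isomorphism, in deterministic time polynomial in $n$, from an oracle that returns the number of homomorphisms from $G$ into a given simple graph.*

*Proof.* View $G$ as a pattern with a symmetric edge relation, and let $K_t$ be the complete simple graph on $t$ vertices. Find the least $t\geq1$ with $\#G(K_t)>0$. The ratio $\#G(K_t[2])/\#G(K_t)=2^n$ gives $n$.

It remains to simulate a query on an arbitrary structure $Y$. Deleting each edge whose reverse is absent leaves the count unchanged, so assume that $Y$ is symmetric. Then $Y\times K_t$ is a simple graph, and $\#G(Y\times K_t)=\#G(Y)\,\#G(K_t)$. The last factor is the chromatic polynomial of $G$, which is monic of degree $n$ in $t$. Interpolation gives $\#G(Y)$ as the coefficient of $t^n$. Now apply Theorem 4. □

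### 3.6 Signed Terms and Efficient PAC Learnability

With negative coefficients, the leading terms in (7) can cancel. We avoid this by separating the patterns first. The method is the standard simultaneous diagonalization attributed to Jennrich [11]; related uses of linear algebra on homomorphism counts appear in [6, 10, 12].

**Theorem 14.** *Suppose the learner is given $\delta>0$, a bound $S$ on the size of a counting term $f$, and value queries to $f$ on multiset structures. There is a randomized algorithm, polynomial in $S$ and $1/\delta$, that outputs the patterns and coefficients of $f$ with probability at least $1-\delta$.*

*Proof.* Let $f=\sum_{i=1}^r\gamma_i\,\#q_i$, where $r\leq S$. On the objects $[S]$, give each possible fact $A$ a multiplicity $w_A$, and then blow up by $\alpha$. The count of $q_i$ on the resulting multiset structure is a polynomial $p_i(\alpha,w)$. Its degree is at most a known bound $E$ that is polynomial in $S$.

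An injective map from $V(q_i)$ to $[S]$ contributes a monomial that is multilinear in $\alpha$ and lists the variables and facts of a copy of $q_i$. No non-isomorphic pattern contributes this monomial. Hence the $p_i$ are linearly independent.

Draw $Y_0,\ldots,Y_S$ independently, choosing all entries of $\alpha$ and $w$ uniformly from $[\lceil2S^2E/\delta\rceil]$. By the Schwartz–Zippel lemma [17], with probability at least $1-\delta$, both of the following hold:

1. the matrix $H=(\#q_i(Y_j))_{i,j\in[r]}$ is nonsingular;
2. the numbers $\#q_i(Y_0)$ are pairwise distinct.

Assume this from now on. On other outcomes, the algorithm is stopped at its time bound.

By (1), the matrix $(f(Y_j\times Y_k))_{j,k\in[S]}$ has rank $r$, so we learn $r$. Put $\Gamma=\mathrm{diag}(\gamma_i)$ and $\Lambda=\mathrm{diag}(\#q_i(Y_0))$. Queries give the $r\times r$ matrices

$$U=(f(Y_j\times Y_k))=H^{\mathsf T}\Gamma H,\qquad U'=(f(Y_j\times Y_k\times Y_0))=H^{\mathsf T}\Gamma\Lambda H.$$

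The matrix $U^{-1}U'=H^{-1}\Lambda H$ has distinct integer eigenvalues. We can thus compute rational eigenvectors $z_1,\ldots,z_r$ in polynomial time. After renumbering, $Hz_i$ is a nonzero multiple $\kappa_i$ of the $i$th unit vector. For every $X$,

$$\sum_{j=1}^rz_i(j)\,f(Y_j\times X)=\kappa_i\gamma_i\,\#q_i(X).$$

Dividing by the value at $X=\mathbf 1$ gives an oracle for $\#q_i$. Theorem 4 recovers $q_i$ from it. The same oracles give $H$, and the coefficients are the solution of $H^{\mathsf T}\gamma=(f(Y_j))_{j\in[r]}$. □

We return to binary classification. A *bag* $W$ is a finite multiset of multiset structures, with its multiplicities $W(X)$ written in binary. Put

$$\bar f(W)=\sum_XW(X)f(X).$$

The *counting concept* defined by $f$ labels $W$ true when $\bar f(W)>0$. This is multiple-instance learning with $sum$ in place of $setExists_1$. Since $f$ may have a constant term, it includes comparing the average of a count with a threshold. A bag with $\bar f(W)=0$ is a *tie*. A *membership query* returns only the label of a bag.

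**Theorem 15.** *Counting concepts are PAC learnable with membership queries under every distribution on bags that gives ties probability zero. Given a bound $S$ on the size of the target, the learner outputs a counting concept in time polynomial in $S$, the length of the examples, $1/\epsilon$ and $1/\delta$.*

*Proof.* Draw $\lceil\epsilon^{-1}\ln(4/\delta)\rceil$ examples. If all have the same label, output the concept defined by the constant $1$ or $-1$, according to that label. The probability that this happens and the error exceeds $\epsilon$ is at most $\delta/2$.

Otherwise, we have bags $W_+$ and $W_-$ with $\bar f(W_+)=P>0$ and $\bar f(W_-)=-Q<0$. For natural numbers $i,j,k$, a membership query on $iW_++jW_-+k\{X\}$ decides whether

$$iP-jQ+kf(X)>0.$$

The numbers $P$, $Q$ and $f(X)$ are rationals whose lengths have known polynomial bounds. Taking $k=0$, bisection followed by continued fractions therefore finds $Q/P=a/b$ exactly, with $a$ and $b$ positive integers.

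Now let $u/v$ be any rational, with $v>0$, and put $J=\max(u,0)$. The choice $i=aJ-u$, $j=bJ$, $k=v$ decides whether $f(X)/P>u/v$. In the same way, we can therefore compute $f(X)/P$ exactly.

Apply Theorem 14, with failure probability $\delta/2$, to $f/P$. This term has polynomially bounded size and defines the target concept. □

When it succeeds, the learner returns a constant or a positive multiple of the target term. Its hypothesis is then efficiently computable whenever the patterns of the target can be counted efficiently, as required in [16, §3.2]. This is the case, for example, when they have bounded treewidth. The learning algorithm itself needs no such assumption.

### 3.7 Limitations

Some form of query is needed in Theorem 15. On bags with one element, the term $2\,\#q-1$ has no ties and tests whether $q$ has a match. Predicting this from random examples is hard under cryptographic assumptions, even for paths with a marked starting point [8]; see also [4].

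The absence of negation is needed in Theorem 4. Suppose the vocabulary has a binary symbol $R$. For $H\subseteq[n]^2$, let $g_H(X)$ be the number of tuples $(x_1,\ldots,x_n)$ such that $R(x_i,x_j)$ is a fact exactly when $(i,j)\in H$. This is a sum of products of $n^2$ tests or negated tests.

A structure with $t$ objects makes $g_H$ nonzero for at most $t^n$ of the $2^{n^2}$ choices of $H$. Since $g_H$ is nonzero on $H$ itself, at most $n^n$ choices define the same function. An adversary that keeps answering zero therefore forces a deterministic learner, whose queries are structures with at most $t$ objects, to ask at least $(2^{n^2}-n^n)/t^n$ value queries.

## 4 Discussion and Conclusion

The transfer of results in [16] pays for every predicate that the language offers. For counting terms, a learner with queries need only pay for the patterns that the target uses, and it constructs those patterns itself. The choice of fold matters here. With disjunction, membership queries alone identify only patterns that are essentially acyclic [3]. With addition, value queries identify every pattern in polynomial time.

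The results have several restrictions. The vocabulary is fixed, and its largest arity enters the exponent of the running time, which we have not tried to optimize. Queries may be arbitrary individuals over the vocabulary, so the oracle must answer on structures that need not resemble natural data. Answers must be exact. Size is measured on the expanded linear combination, and a term that multiplies many linear combinations together may have an exponentially larger expansion. Finally, our algorithm for signed terms puts multiplicities on facts. We leave open whether value queries on ordinary structures suffice to learn signed terms in polynomial time.
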